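\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\TSP}{TSP}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Capa}{Cap}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Wn}[1]{\|#1\|_{W}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Acc{\mathsf{A}}
\def\FF{\mathcal{F}}
\def\II{\mathcal{I}}
\def\NN{\mathcal{N}}
\def\QQ{\mathcal{Q}}
\def\RR{\mathcal{R}}
\def\TT{\mathcal{T}}
\def\VV{\mathcal{V}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\d{\delta}
\def\l{\lambda}
\def\k{\kappa}
\def\s{\sigma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
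\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Private Measures and Traveling Salesman Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How accurately, in the Wasserstein distance, can a probability measure on a compact metric space be released with privacy parameter $\a$? Boedihardjo, Strohmer and Vershynin bounded the optimal accuracy in terms of covering numbers. We show that all bounds of this kind must leave a gap of $\log^{1-o(1)}\a$. We then introduce a chaining functional built from traveling salesman tours, and prove that it determines the optimal accuracy on \emph{every} compact metric space up to a factor $O((\log\log\a)^4)$. The same holds for $\e$-differentially private synthetic data made from $n$ records, with $\a=\e n$. The upper bound routes Laplacian noise through a light network, where it cancels. The lower bound starts from an arbitrary private algorithm and extracts short tours from it, by combining channel capacities of balls with a multiscale construction of Lipschitz functions.
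\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Synthetic data are useful to the extent that they can stand in for the true data. If the two empirical measures are close in the Wasserstein distance $W_1$, then all Lipschitz statistics are close, including those chosen after the release. Boedihardjo, Strohmer and Vershynin \cite{BSV} built a general theory on this observation.

Let $(T,\rho)$ be a compact metric space, normalized throughout to have diameter $1$. Define the \emph{optimal accuracy}
$$
\Acc(T,\a)=\inf_{\mathcal A}\sup_\mu\E W_1(\mathcal A(\mu),\mu),
$$
where $\mathcal A$ maps probability measures on $T$ to probability measures on $T$ and is $\a$-metrically private in the total variation metric. Similarly, let $\Acc(T,n,\e)$ be the optimal accuracy of $\e$-differentially private synthetic data made from $n$ points of $T$. The main theorem of \cite{BSV}, Theorem~7.2 there, says that for every $\d>0$,
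\begin{equation}\label{eq:BSV}
\Acc(T,\a)\le 2\d+\frac C\a\log^{3/2}\big(N(T,\d)\big)\int_\d^1N(T,r)\,dr,
\end{equation}
where $N(T,r)$ is the covering number.

Together with a packing argument, \eqref{eq:BSV} gives the correct power of $\a$ on spaces of Minkowski dimension $d\ge1$. But even on the interval these two bounds are a power of $\log\a$ apart, and they do not tell us which property of $T$ governs the optimal accuracy. This paper identifies that property, up to a power of $\log\log\a$.

\subsection{The optimal accuracy of a private measure}

For a finite nonempty family $\FF$ of closed balls $B$ with radii $r_B$, put
$$
\s(\FF)=\sum_{B\in\FF}r_B,\qquad
\ell(\FF)=\max_{B\in\FF}r_B+\min\big\{\TSP(E):\ E\subset T\text{ meets every }B\in\FF\big\}.
$$
Here $\TSP(E)$ is the length of a shortest closed tour of the finite set $E$.

\begin{definition}[The tour functional]\label{def:plan}
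Consider a finite list of families $\FF_i$ of balls with radii in $\{1,2^{-1},\dots,2^{-J}\}$, and give all balls of $\FF_i$ a weight $b_i>0$. Let $b(x,j)$ be the largest weight of a ball of radius $2^{-j}$ that contains $x$, or $0$ if there is none. The list is a \emph{plan of depth $J$} if
\begin{equation}\label{eq:budget}
\sum_{j=0}^J\frac1{b(x,j)}\le1\quad\text{for every }x\in T.
\end{equation}
Its \emph{cost} is $\sum_ib_i\sqrt{\s(\FF_i)\ell(\FF_i)}$. Let $\gamma_J(T)$ be the infimum of the costs of plans of depth $J$, and set
$$
\Gamma(T,\a)=\inf_{J\ge0}\Big(2^{-J}+\frac{\gamma_J(T)}\a\Big).
$$
\end{definition}

A ball of weight $b$ stands for a mass reported with noise of size $b/\a$, and \eqref{eq:budget} is the privacy budget of the point $x$. Transporting the errors of $\FF_i$ one at a time would cost about $b_i\s(\FF_i)/\a$. If they travel along a common tour, they partly cancel, which explains the square root.

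\begin{theorem}[Optimal accuracy on every compact metric space]\label{thm:main}
There are absolute constants $c,C>0$ such that for every compact metric space $T$ of diameter $1$ and every $\a\ge16$,
$$
\frac{c\,\Gamma(T,\a)}{(\log\log\a)^4}\le\Acc(T,\a)\le C\,\Gamma(T,\a).
$$
The same bounds hold for $\Acc(T,n,\e)$ whenever $0<\e\le1$ and $\a=\e n\ge16$.
\end{theorem}

No doubling, dimension or homogeneity assumption is made on $T$, and the lower bound applies to all private algorithms. Theorem~\ref{thm:zcdp} gives an analogue for concentrated differential privacy. We do not know how far the factor $(\log\log\a)^4$ can be reduced.

\subsection{Beyond covering numbers}

A plan with a single long tour already improves \eqref{eq:BSV}.

\begin{corollary}[A single tour]\label{cor:single}
Let $0<\d\le1/2$ and let $\NN$ be a smallest $\d$-net of $T$. Then for every $\a>0$,
$$
\Acc(T,\a)\le C\d+\frac{C\log(2|\NN|)}\a\Big(\big(1+\TSP(\NN)\big)\int_\d^1N(T,r)\,dr\Big)^{1/2}.
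$$
\end{corollary}

Since $\TSP(\NN)\le C\int_{\d/2}^1N(T,r)\,dr$ by \cite[Section~7.2]{BSV}, this lowers the exponent $3/2$ in \eqref{eq:BSV} to $1$. It gains more when the net has a short tour.

The next result shows that the appearance of tours is not an artifact of the method.

\begin{theorem}[Same covering numbers, different accuracies]\label{thm:examples}
For every $\beta\in\{1\}\cup[3/2,2]$ there is a compact metric space with $N(T,r)\asymp1/r$ for $0<r\le1$ and $\Gamma(T,\a)\asymp\a^{-1}\log^\beta\a$ for $\a\ge16$. Consequently,
$$
\Acc(T,\a)=\a^{-1}\log^{\beta+o(1)}\a\quad\text{as }\a\to\infty.
$$
For $\beta\ge3/2$, the space carries a probability measure that gives mass $\asymp r$ to every ball of radius $r\le1$. The implied constants depend only on $\beta$.
\end{theorem}

Thus upper and lower bounds that see only the order of magnitude of the covering numbers must differ by a factor $\log^{1-o(1)}\a$ on some space.

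\subsection{From private algorithms to tours}

Most of our work goes into the lower bound, which turns an arbitrary private algorithm into a cheap plan. This happens in two steps.

The first step is information-theoretic. Hide $k$ records at an unknown point of a ball, and consider how much the output reveals about that point. This is a channel capacity. It increases with the ball, and privacy bounds it by $O(\e k)$. Hence, around \emph{every} point, it is nearly constant at all but about $\e k$ scales. At such scales neighboring balls cannot be told apart, so the algorithm miscounts them by about $k$. This supplies the weights of the plan.

The second step is geometric. It says that errors in many balls can have a small total transportation cost only if the balls lie on short tours (Theorem~\ref{thm:tours}). This statement does not involve privacy and assumes no independence between the errors.

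\subsection{Comparison to existing work}

The use of traveling salesman tours for privacy is due to \cite{BSV}, where an interval is folded onto one tour of a net. He, Vershynin and Zhu \cite{HVZ} add noise to a hierarchical partition and obtain accuracy $\d+C(\e n)^{-1}(\sum_j\sqrt{\Delta_j})^2$, where $\Delta_j$ is the sum of the diameters of the cells on level $j$ and $\d$ is the final resolution. This is optimal on $[0,1]^d$ for $d\ge2$. Bounds of this form correspond to plans in which every family is a single ball (Remark~\ref{rem:single}). They make no use of cancellation between levels.

The general problem of expressing the optimal accuracy of metric privacy in geometric terms is posed in \cite{BSV2}. It is treated there when privacy and accuracy use the same metric, or when accuracy uses an ultrametric. The pair formed by total variation and $W_1$ is in neither class. Guarantees that adapt to the input data, as opposed to the space, appear in \cite{FMST,He,ZAYA}. For prefix sums, sharp lower bounds on the maximal and mean squared errors were recently proved in \cite{BDL,HL}. These go beyond the packing method of \cite{HT}, but they concern the line and other notions of error. We are not aware of an earlier geometric description of $\Acc(T,\a)$ for general $T$ within a factor $\log^{o(1)}\a$.

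We borrow several ideas. Definition~\ref{def:plan} is modeled on generic chaining \cite{Tal}, and the concave cost on buy-at-bulk network design \cite{AA}. Lemma~\ref{lem:light} adapts the principle that sparsity at each scale yields a light spanner \cite{LS}. Reductions to additive noise appear in \cite{BDKT,BDL}, and lower bounds that locate hidden records scale by scale appear in \cite{GKKMW,HL}. Stopped sums of hat functions go back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Carleson conditions along curves come from quantitative rectifiability \cite{Jones,DS}, and related ways of flattening Lipschitz functions are used in \cite{Bate,AGPP}. We prove the versions we need.

\subsection{The architecture of the paper}

Section~\ref{s:background} fixes notation. Section~\ref{s:light} constructs a light network, which Section~\ref{s:upper} uses to turn a plan into a private measure. Section~\ref{s:noise} contains the geometric step of the lower bound. Section~\ref{s:lower} contains the information-theoretic step and completes the proof of Theorem~\ref{thm:main}. Corollary~\ref{cor:single} and Theorem~\ref{thm:examples} are proved in Section~\ref{s:examples}.

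\section{Background and notation}\label{s:background}

The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. Balls are closed and come with a specified center $x_B$ and radius $r_B$. We write $\l B=B(x_B,\l r_B)$ and $\l\FF=\{\l B:B\in\FF\}$. One ball is \emph{smaller} than another if its radius is strictly smaller. A set is \emph{$r$-separated} if its pairwise distances exceed $r$.

\subsection{Privacy}

An algorithm on probability measures is \emph{$\a$-metrically private} if replacing the input $\mu$ by $\mu'$ changes the probability of any event by a factor of at most $\exp(\a\|\mu-\mu'\|_{\rm TV})$. Here $\|\mu-\mu'\|_{\rm TV}=\frac12|\mu-\mu'|(T)$. An algorithm on $T^n$ is \emph{$\e$-differentially private} if replacing one record changes these probabilities by a factor of at most $e^\e$. Its accuracy is measured against the empirical measure $\mu_X$ of the input $X$.

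Applied to $\mu_X$, an $\a$-metrically private algorithm is $(\a/n)$-differentially private. A finitely supported output can be turned into synthetic data, with arbitrarily small extra error, by rounding its weights. So it suffices to prove the upper bound in Theorem~\ref{thm:main} for metric privacy, and the lower bound for differentially private algorithms that output arbitrary probability measures. (For the lower bound on $\Acc(T,\a)$, take $n=\lceil\a\rceil$ and $\e=\a/n$.)

\subsection{The transportation norm}

For a finitely supported signed measure $z$ of total mass zero, let $\ip zf=\int f\,dz$ and
$$
\Wn z=\sup\{\ip zf:\ f\text{ is $1$-Lipschitz}\}.
$$
By Kantorovich--Rubinstein duality, $W_1(\mu,\nu)=\Wn{\mu-\nu}$. Real Lipschitz functions extend to any larger metric space with the same constant, so $\Wn z$ does not depend on the ambient space.

\subsection{Metric graphs}

A \emph{metric graph} is a finite connected graph whose edges are intervals of given lengths. It carries the shortest path metric, which we also call $\rho$. Interior points of edges belong to the space. A finite metric space $S$ embeds isometrically into the complete graph $G(S)$ with edge lengths $\rho(x,y)$. A \emph{curve} is a path of finite length, and an \emph{arc} is a curve without self-intersections.

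\section{A light network}\label{s:light}

Two nearby points can be far apart along a tour. We show that this can be repaired at all scales at once, while increasing the total length only by a constant factor.

A \emph{system of links} is a finite set of indices $v$, each having a \emph{tail} $a_v$, a \emph{head} $a_v'$ and a \emph{scale} $r_v\in2^{\mathbb Z}$. We require that $\rho(a_v,a_v')\le200r_v$, and that tails of distinct links of the same scale $r$ be more than $5r$ apart.

\begin{lemma}[A light network]\label{lem:light}
Suppose that all tails and heads of a system of links lie on a curve of length at most $\ell$ in a metric graph $G$. Then there is a finite union of segments $\RR\subset G$, of total length at most $C_1\ell$, in which each $a_v$ is joined to $a_v'$ by an arc of length at most $C_1r_v$.
\end{lemma}

\begin{proof}
\emph{Step 1: the setup.}
Sorting the links by $\log_2r_v$ modulo $10$, we may assume that distinct scales differ by a factor of at least $1024$. We build an auxiliary metric graph $H$ with a $1$-Lipschitz map into $G$, and take $\RR$ to be its image. Initially $H=[0,\ell]$ is mapped onto the curve, and we regard the tails and heads as points of $H$. We may add to $H$ an edge of length $s$ between any two points whose images are within distance $s$.

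We also maintain a tree $\TT\subset H$, initially all of $H$, and treat the scales in increasing order. When the stage for scale $r$ begins, every tail and head will be within distance $r$ of $\TT$ in $H$. If the diameter of $\TT$ is at most $2r$, all remaining links are already joined by short paths, and we stop. Otherwise we perform the stage described below. It suffices to show that the length it adds to $H$ is at most $C$ times the decrease in the length of $\TT$.

\smallskip
\emph{Step 2: trimming.}
Let $\TT^-$ be the set of midpoints of arcs of length $2r$ in $\TT$. This is a nondegenerate subtree, and every point of $\TT$ is within distance $r$ of it. Beyond each leaf of $\TT^-$ there is an arc of length $r$ in $\TT\setminus\TT^-$, and these arcs are disjoint. So if $\TT^-$ has $h$ leaves, replacing $\TT$ by $\TT^-$ saves length at least $hr$.

For each link $v$ of scale $r$, choose $p_v,q_v\in\TT^-$ within distance $2r$ of $a_v,a_v'$ in $H$. The points $p_v$ are $r$-separated. Mark the leaves and branch points of $\TT^-$.

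\smallskip
\emph{Step 3: shortcuts.}
Go through the links of scale $r$ in any order. We will delete some open arcs of length $1000r$ from the tree, each starting at a marked point, and attach new edges at marked points.

If $p_v$ is within distance $3000r$ of a marked point along $\TT^-$, call $v$ \emph{skipped} and join $a_v$ to $a_v'$ by an edge of length $200r$. This edge is added to $H$ but not to the tree.

Otherwise the $2000r$-neighborhood of $p_v$ in $\TT^-$ is an arc that has not been modified. Let $q=q_v$ if $q_v$ is still in the tree. If it is not, let $q$ be the nearer endpoint of the deleted arc containing it. If $q$ is within distance $1000r$ of $p_v$ in the current tree, do nothing. If it is not, delete the interior of the first $1000r$ of the path from $p_v$ to $q$, join $p_v$ to $q$ by a new edge of length $750r$, and mark $p_v$ and $q$. The new edge is allowed because $\rho(p_v,q)\le704r$. Deleted arcs remain in $H$.

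Such a shortcut produces a tree that is shorter by $250r$. It does not remove an endpoint of any earlier deleted arc. In every case $a_v$ and $a_v'$ end up within distance $Cr$ in $H$. At the end of the stage all tails and heads are within distance $502r$ of the tree, as the next stage requires.

\smallskip
\emph{Step 4: counting.}
Suppose that $s$ shortcuts were made. The marked points cut $\TT^-$ into at most $2h+2s$ arcs. For a skipped link, $p_v$ lies within $3000r$ of an end of one of these arcs. Since the $p_v$ are $r$-separated, there are at most $C(h+s)$ skipped links. So the stage adds length at most $C(h+s)r$ to $H$, and it shortens the tree by at least $(h+s)r$.
\end{proof}

We take $C_1\ge2$ to be a power of two.

\begin{corollary}[Cancellation along a tour]\label{cor:cancel}
In the setting of Lemma~\ref{lem:light}, let $\xi_v$ be independent centered random variables of variance at most $2$. Then for all real $b_v$,
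$$
\E\Big\|\sum_vb_v\xi_v(\d_{a_v}-\d_{a_v'})\Big\|_W\le C\Big(\ell\sum_vr_vb_v^2\Big)^{1/2}.
$$
\end{corollary}

\begin{proof}
Orient the edges of $G$. For Lipschitz $f$ we have $f(a_v)-f(a_v')=\int_\RR f'u_v$, where $u_v=\pm1$ on the arc of the link $v$ and $u_v=0$ elsewhere. Hence the expectation is at most
$$
\int_\RR\E\Big|\sum_vb_v\xi_vu_v\Big|\le\int_\RR\Big(2\sum_vb_v^2u_v^2\Big)^{1/2}\le\Big(2C_1^2\,\ell\sum_vr_vb_v^2\Big)^{1/2}.\qedhere
$$
\end{proof}

\section{A private measure on a metric space}\label{s:upper}

The upper bound in Theorem~\ref{thm:main} follows from the next result.

\begin{theorem}[From a plan to a private measure]\label{thm:upper}
Given $\a>0$ and a plan of depth $J$ and cost $\Phi$, there is an $\a$-metrically private algorithm whose output $\nu$ is a finitely supported probability measure satisfying
$$
\E W_1(\nu,\mu)\le8\cdot2^{-J}+C\Phi/\a\quad\text{for every input }\mu.
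$$
\end{theorem}

\begin{proof}
Write $\s_i=\s(\FF_i)$ and $\ell_i=\ell(\FF_i)$, and let $E_i$ be a set attaining the minimum in $\ell(\FF_i)$. Call $E_i$ a \emph{road} of \emph{width} $w_i=b_i\sqrt{\s_i/\ell_i}$. Then
\begin{equation}\label{eq:twocosts}
\Phi=\sum_iw_i\ell_i=\sum_i\sum_{B\in\FF_i}\frac{r_Bb_i^2}{w_i}.
\end{equation}

\emph{Step 1: the nodes.}
We use only the radii $r=2^{-j}$ with $j\equiv J\pmod4$. Fix such an $r$. For each ball $B$ of radius $r$ in the plan, choose a widest road among those that meet $2B$ and have $\ell_i\ge r$. Choose a point $q_B\in2B$ on that road.

Scan these balls in order of decreasing width of the chosen road. If $q_B$ is within distance $5r$ of a node already created at this radius, assign $B$ to that node. Otherwise create a node $v$ with position $a_v=q_B$ and scale $r_v=r$, give it the chosen road and its width $w_v$, and assign $B$ to it.

Let $b_v$ be the largest weight of a ball assigned to $v$. A ball of $\FF_i$ is always assigned to a node of width at least $w_i$. So \eqref{eq:twocosts} gives
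\begin{equation}\label{eq:nodecost}
\sum_vr_vb_v^2/w_v\le\Phi.
\end{equation}

\emph{Step 2: the tree.}
Let $v$ be a node whose scale is not the largest one. Among the balls $B$ of radius $16r_v$ with $a_v\in2B$, choose one of largest weight. The node to which it is assigned is the \emph{parent} of $v$. Denote its position by $a_v'$. Then $\rho(a_v,a_v')\le(2+2+5)\cdot16r_v=144r_v$.

The largest scale is at least $1/8$. Let $o$ be the position of a widest node of that scale, and put $a_v'=o$ for all nodes of that scale. We have obtained a system of links.

Send each $x\in T$ to the node of a heaviest ball of radius $2^{-J}$ containing $x$, breaking ties in a fixed order. This moves $x$ by at most $8\cdot2^{-J}$. Let $\mu_0$ be the image of $\mu$, and let $T_v$ be the set of points sent to $v$ or to a descendant of $v$.

By induction, $\rho(x,a_v)\le10r_v$ for $x\in T_v$. Hence every ball $B$ of radius $16r_v$ that contains $x$ satisfies $a_v\in2B$, and it took part in the choice of the parent of $v$. It follows that $b_v\ge b(x,j)$ whenever $x\in T_v$ and $r_v=2^{-j}$. By \eqref{eq:budget},
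\begin{equation}\label{eq:path}
\sum_{v:\,x\in T_v}1/b_v\le1\quad\text{for all }x\in T.
\end{equation}

\emph{Step 3: the algorithm.}
Let $\xi_v$ be independent with density $\frac12e^{-|t|}$. Compute $m_v=\mu(T_v)+2b_v\xi_v/\a$ and
$$
\tilde\nu=\d_o+\sum_vm_v(\d_{a_v}-\d_{a_v'})=\mu_0+\frac2\a Z,\qquad\text{where }Z=\sum_vb_v\xi_v(\d_{a_v}-\d_{a_v'}).
$$
Output a probability measure $\nu$ on the points $a_v$ that minimizes $\Wn{\nu-\tilde\nu}$.

Replacing $\mu$ by $\mu'$ changes the logarithm of the density of $(m_v)$ by at most $\sum_v\frac\a{2b_v}|\mu-\mu'|(T_v)$. By \eqref{eq:path} this is at most $\a\|\mu-\mu'\|_{\rm TV}$, which proves privacy. Also $W_1(\nu,\mu_0)\le2\Wn{\tilde\nu-\mu_0}$. It remains to prove that $\E\Wn Z\le C\Phi$.

\smallskip
\emph{Step 4: the noise.}
Call $v$ \emph{terminal} if its road satisfies $\ell_i<16r_v$. Since $\ell_i\ge r_v$, the terminal nodes of a given road all have the same scale, and by separation there are at most three of them. Their total contribution to $\E\Wn Z$ is at most
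$$
144\sum_{v\text{ terminal}}r_vb_v\le72\sum_{v\text{ terminal}}\big(r_vw_v+r_vb_v^2/w_v\big)\le C\Phi.
$$

If $v$ is not terminal, then $a_v'$ lies on a road of width at least $w_v$ with $\ell_i\ge r_v$. At the largest scale this follows from the choice of $o$. At other scales it holds because the road of $v$ was a candidate in Step~1 for the ball that defines the parent.

For $k\in\mathbb Z$, let $V_k$ consist of the nonterminal nodes with $2^k\le w_v<2^{k+1}$. View their links as the edges of a graph whose vertices are the roads of width at least $2^k$. A link between roads $i$ and $i'$ has length at most $144\min(\ell_i,\ell_{i'})$. Take a rooted spanning tree of a component, and charge each of its edges to the endpoint farther from the root. This shows that all roads of the component lie on one curve of length $C\sum\ell_i$ in $G(\bigcup_i E_i)$, where the sum is over the component.

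Apply Corollary~\ref{cor:cancel} to each component and use $\sqrt{st}\le2^ks+2^{-k}t$. The contribution of $V_k$ is at most
$$
C\,2^k\sum_{i:\,w_i\ge2^k}\ell_i+C\sum_{v\in V_k}r_vb_v^2/w_v.
$$
By \eqref{eq:twocosts} and \eqref{eq:nodecost}, the sum over $k$ is at most $C\Phi$.
\end{proof}

\begin{remark}[Running time]
Given the plan and the sets $E_i$, the algorithm processes a data set in time polynomial in the sizes of all three. The projection is a linear program, and the light network appears only in the analysis. We do not claim that a nearly optimal plan can be found in polynomial time.
\end{remark}

\section{Noise that cannot cancel}\label{s:noise}

This section proves a converse to Corollary~\ref{cor:cancel}. Throughout, $G$ is a metric graph and $Z$ is a random signed measure of total mass zero on a fixed finite subset of $G$.

A finite family of balls in $G$ is \emph{separated} if its radii are powers of two and the centers of distinct balls of the same radius $r$ are more than $10r$ apart. It is \emph{$K$-sparse} if, in addition, any two different radii have ratio at least $K$. Both properties survive passing to subfamilies and shrinking all radii by a power of two.

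\begin{definition}[Noisy ball]
A ball $B$ is \emph{$(b,M)$-noisy} if $\PP\{|\ip Z\psi|\ge b\}\ge1/100$ for every $(M/r_B)$-Lipschitz function $\psi$ that equals $1$ at $x_B$ and vanishes outside $B$.
\end{definition}

\begin{theorem}[Noisy balls lie on short tours]\label{thm:tours}
There is an absolute constant $K$ with the following property. Let $\FF$ be a separated family of $(b,4KL)$-noisy balls with at most $L$ different radii, where $L\ge2$. Then $\FF$ can be partitioned into families $\FF_i$ such that all balls of $\FF_i$ have radius at most $\ell_i$ and meet one curve of length at most $\ell_i$, and
$$
b\sum_i\sqrt{\s(\FF_i)\ell_i}\le C\log L\cdot\E\Wn Z.
$$
\end{theorem}

\subsection{Heuristics}

Define the \emph{Carleson constant} $\k(\FF)$ as the least $\k$ such that, for every $\ell>0$ and every curve $\Lambda$ of length at most $\ell$,
$$
\sum\{r_B:\ B\in\FF,\ r_B\le\ell,\ B\cap\Lambda\ne\emptyset\}\le\k\ell.
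$$
It is at least $1$ if $\FF$ is nonempty. Applying the definition with $\ell/\l$ shows that $\k(\l\FF)\le\k(\FF)$ for $\l\le1$. In a separated family, each radius contributes at most $2\ell$ to the sum.

We will prove that $\E\Wn Z\ge cb\,\s(\FF)/\sqrt{\k(\FF)}$. On an interval with $\k$ layers of balls, one would test $Z$ against a signed sum of hat functions, whose slope is typically $\sqrt\k$. In general we find nearly straight arcs that carry about $\k$ layers, and build such a sum near each of them. We then make each sum constant near the smaller arcs, so that the slopes do not accumulate.

\subsection{Straight arcs}

Put $\Theta=2C_1$. An arc is \emph{straight} if the length of each subarc is at most $\Theta$ times the distance between its endpoints. A ball $B\in\FF$ is \emph{$t$-rich in $\FF$} if there is a straight arc $\Lambda\subset2B$ of length at most $r_B$ such that the smaller balls $B'\in\FF$ with $2B'\cap\Lambda\ne\emptyset$ have total radius at least $tr_B$.

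\begin{lemma}[Straight arcs suffice]\label{lem:straight}
If $t\ge1$ and a separated family $\FF$ has no $t$-rich ball, then $\k(\FF)\le C_2t$.
\end{lemma}

\begin{proof}
Consider the balls of radius at most $\ell$ that meet a curve $\Lambda$ of length at most $\ell$. For each radius exceeding the diameter of $\Lambda$ there is at most one such ball, so these have total radius at most $2\ell$. Let $\VV$ consist of the others.

For $B\in\VV$, choose $a_B\in\Lambda\cap B$ and $a_B'\in\Lambda$ with $\rho(a_B,a_B')=r_B/C_1$. These form a system of links with scales $r_B/C_1$. Let $\RR$ be given by Lemma~\ref{lem:light}.

Count length outside $\RR$ with weight $\Theta$, and let $\Lambda_B$ be an arc from $a_B$ to $a_B'$ of least weighted length. Its subarcs also minimize weighted length, so $\Lambda_B$ is straight. Its weighted length is at most $r_B$. Thus $\Lambda_B$ has length at most $r_B$, lies in $2B$, and has length at most $r_B/\Theta$ outside $\RR$. Its endpoints are $2r_B/\Theta$ apart, so it has length at least $r_B/\Theta$ inside $\RR$.

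Arcs that belong to distinct balls of equal radius are disjoint. Since no ball is rich, the Cauchy--Schwarz inequality gives
$$
\Big(\frac{\s(\VV)}\Theta\Big)^2\le\Big(\int_\RR\sum_B\mathbf 1_{\Lambda_B}\Big)^2\le C_1\ell\sum_{B,B'}\operatorname{length}(\Lambda_B\cap\Lambda_{B'})\le C_1\ell\,(1+2t)\,\s(\VV).\qedhere
$$
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
A $16$-sparse family $\FF$ with $\k(\FF)\le\k$ can be partitioned into at most $\lceil\k\rceil$ families $\QQ$ with $\k(\frac18\QQ)\le C_3$.
\end{lemma}

\begin{proof}
We work in $\frac18\FF$. Going from large balls to small ones, define the \emph{generation}
$$
g(B)=1+\max\{g(P):\ r_P>r_B,\ 4P\cap4B\ne\emptyset\},
$$
where an empty maximum is $0$. If $g(B)>1$, call one maximizer $P$ the parent of $B$; then $5B\subset5P$. Within a generation, the balls $4B$ are disjoint. Partition the balls by their generation modulo $k=\lceil\k\rceil$. By Lemma~\ref{lem:straight}, it suffices to show that no ball is $2\Theta$-rich in its class.

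Fix a ball $U$ and a straight arc $\Lambda\subset2U$ of length at most $r_U$. Let $\VV$ consist of the smaller balls $B$ in the class of $U$ with $2B\cap\Lambda\ne\emptyset$. They satisfy $g(B)\ge g(U)+k$.

Say that $B\in\VV$ \emph{charges} itself and its first $k-1$ ancestors. A charged ball $P$ has $g(P)>g(U)$, and $5P$ meets $\Lambda$. We claim that it is smaller than $U$. Indeed, if a charged ball $P$ is smaller than $U$, then $4P\subset4U$, so its parent $P'$ satisfies $4P'\cap4U\ne\emptyset$. If $r_{P'}\ge r_U$, this forces $g(P')\le g(U)$, and $P'$ is not charged. The claim follows by induction along the ancestors.

Now $8P\in\FF$ meets $\Lambda$ and has radius at most $r_U$. So the charged balls have total radius at most $\k r_U/8$.

The balls $B$ that charge a given $P$ belong to one generation, so the sets $4B$ are disjoint subsets of $5P$. If there are at least two of them, $\Lambda$ has length at least $r_B$ in each $4B$. By straightness, $\Lambda\cap5P$ has length at most $10\Theta r_P$. Hence their total radius is at most $10\Theta r_P$, which is also true if there is only one. Summing over $P$ gives $k\,\s(\VV)\le10\Theta\k r_U/8$, so $\s(\VV)<2\Theta r_U$.
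\end{proof}

We assume, as we may, that $C_2,C_3\ge1$.

\subsection{Flattening}

Let $\QQ$ be a nonempty separated family with $\k(\frac18\QQ)\le\k_0$, and let $0<\theta\le1/(8\k_0)$. Suppose that each $Q\in\QQ$ comes with a point $z_Q$ such that
$$
\Omega_Q:=B(z_Q,\theta^2r_Q)\ \subset\ H_Q:=B(z_Q,\theta r_Q)\ \subset\ \tfrac18Q.
$$
A function is \emph{$Q$-flat} if it is constant on $\Omega_{Q'}$ for each $Q'\in\QQ$ smaller than $Q$. A point is \emph{$Q$-free} if it lies outside $H_{Q'}$ for each such $Q'$.

\begin{lemma}[Flattening]\label{lem:flat}
\leavevmode
\begin{enumerate}[(i)]
\item For every $Q\in\QQ$ and every $1$-Lipschitz function $g$ on $G$, there is a $2$-Lipschitz $Q$-flat function $\tilde g$ with $\min g\le\tilde g\le g$ and
$$
g(x)-\tilde g(x)\le8\k_0\theta\,\rho(x,w)\quad\text{for all $x\in G$ and all $Q$-free }w.
$$
\item If each $f_Q$ is $A$-Lipschitz, is $Q$-flat and vanishes outside $\frac12\Omega_Q$, then $\sum_Qf_Q$ is $A$-Lipschitz.
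\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider finite chains of points from $x$ to $y$. A step between two points of one $\Omega_{Q'}$, with $Q'$ smaller than $Q$, costs nothing. Any other step costs its length. Let $\rho_Q(x,y)$ be the infimum of the costs, and put
$$
\tilde g(x)=\inf_y\big(g(y)+2\rho_Q(x,y)\big).
$$
All the assertions follow once we show that $\rho(x,y)\le2\rho_Q(x,y)+8\k_0\theta\rho(x,w)$.

Take a chain of cost $s$. We may assume that it uses each $\Omega_{Q'}$ for at most one step. Joining its points by shortest paths gives a curve of length $\ell\le s+2\theta^2\sum r_{Q'}$, where the sum is over the regions used.

Put $R=\ell+\rho(x,w)$. Since $w$ is free, each region used satisfies $(\theta-\theta^2)r_{Q'}\le R$, and hence $r_{Q'}/8\le R/(4\theta)$. The Carleson bound for $\frac18\QQ$, with length parameter $R/(4\theta)$, gives $\sum r_{Q'}\le2\k_0R/\theta$. Thus $\ell\le s+4\k_0\theta R$. As $4\k_0\theta\le1/2$, we get $\rho(x,y)\le\ell\le2s+8\k_0\theta\rho(x,w)$.

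(ii) Fix $x$. If $x$ lies in none of the closed balls $\frac12\Omega_Q$, the sum vanishes near $x$. Otherwise let $Q$ be the smallest ball with $x\in\frac12\Omega_Q$; it is unique by separation. The functions belonging to larger balls are constant on $\Omega_Q$, and all remaining functions other than $f_Q$ vanish near $x$. So the sum is locally $A$-Lipschitz. Since $G$ is geodesic, it is $A$-Lipschitz.
\end{proof}

\subsection{Stopped sums of hats}

Let $\chi(y)=\min(1,(2-|y|)_+)$. For an interval $I$, define the function
$$
\Psi_I(s,y)=\dist(s,\R\setminus I)\,\chi(y/|I|)\quad\text{on }\R^2.
$$

\begin{lemma}[Stopping]\label{lem:stop}
Let $\II$ be a finite set of intervals from a translate of the dyadic grid. Suppose that $\k\ge1$ and $\sum_{I\in\II,\,I\subset I'}|I|\le\k|I'|$ for all $I'\in\II$. Then for any signs $\xi_I$ there is $\II'\subset\II$, omitting at most $1/200$ of the total length, such that $\sum_{I\in\II'}\xi_I\Psi_I$ is $C\sqrt\k$-Lipschitz.
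\end{lemma}

\begin{proof}
Let $h_I$ be the derivative of $\dist(\cdot,\R\setminus I)$, a Haar function. The partial sums of $\sum\xi_Ih_I$, taken from long intervals to short ones, form a martingale. The sum over the intervals longer than $I$ is constant on $I$. Omit $I$ if this sum, or an earlier partial sum, exceeds $t=\sqrt{200\k}$ in absolute value on $I$.

By Kolmogorov's maximal inequality, the union of the omitted intervals has measure at most $t^{-2}\sum|I|$. Applying the hypothesis to the maximal omitted intervals shows that the omitted length is at most $\k t^{-2}\sum|I|=\sum|I|/200$.

Let $F$ be the sum of $\xi_I\Psi_I$ over the remaining intervals. Their Haar partial sums are bounded by $t+1$. The factors $\chi(y/|I|)\in[0,1]$ are monotone in $|I|$, so summation by parts gives $|\partial_sF|\le t+1$. Only an interval with $s\in I$ and $|I|<|y|<2|I|$ contributes to $\partial_yF(s,y)$. Hence $|\partial_yF|\le1$ almost everywhere.
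\end{proof}

\subsection{The main estimate}

Fix the absolute constants
$$
\l=\frac1{32\Theta},\qquad\tau=\frac{\l^2}{16C_2},\qquad\k_0=\frac{32C_3}\tau,\qquad\theta=\frac1{64\Theta\k_0},
$$
and a power of two $K\ge8/\theta^2$. Note that $\l$ is a power of two.

\begin{proposition}[Limits of cancellation]\label{prop:main}
Let $\k\ge1$, and let $\FF$ be a $K$-sparse family of $(b,K\k)$-noisy balls with $\k(\FF)\le\k$. Then
$$
\E\Wn Z\ge c_4\,b\,\s(\FF)/\sqrt\k.
$$
\end{proposition}

\begin{proof}
We use induction on $\lceil\k\rceil$. Write $\s=\s(\FF)$, and put $d_Q=\theta^2r_Q/4$ for a ball $Q$.

\smallskip
\emph{Step 1: cleaning.}
Delete every ball that contains the center of a larger ball. A center lies in at most one ball of each radius, so the deleted radius is at most $\s/(K-1)$. The remaining family $\FF_1$ has $\s(\FF_1)\ge\s/2$.

\smallskip
\emph{Step 2: the case $\k\le\k_0$.}
Use Lemma~\ref{lem:flat} with $\QQ=\FF_1$ and $z_Q=x_Q$. By cleaning, $x_Q$ is $Q$-free. Flatten the function $(d_Q-\rho(\cdot,x_Q))_+$. The result $g_Q$ vanishes outside $\frac12\Omega_Q$ and equals $d_Q$ at $x_Q$, and $g_Q/d_Q$ is $(K/r_Q)$-Lipschitz. Since $Q$ is noisy, $\E|\ip Z{g_Q}|\ge bd_Q/100$. Every signed sum of the $g_Q$ is $2$-Lipschitz. Therefore
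$$
2\E\Wn Z\ge\sum_Q\E|\ip Z{g_Q}|\ge cb\s.
$$

\emph{Step 3: the case of few rich balls.}
Now let $\k>\k_0$. Call $B\in\FF_1$ rich if $\l B$ is $\tau\k$-rich in $\l\FF_1$. Suppose that the family $\FF_2$ of the other balls has $\s(\FF_2)\ge\s/4$. By Lemma~\ref{lem:straight},
$$
\k(\l\FF_2)\le C_2\tau\k=\l^2\k/16=:\k'.
$$
The balls of $\l\FF_2$ are $(b,K\k')$-noisy because $\k'/\l\le\k$. The induction hypothesis gives $\E\Wn Z\ge c_4b\,(\l\s/4)/\sqrt{\k'}=c_4b\s/\sqrt\k$, as required.

\smallskip
\emph{Step 4: choosing the arcs.}
We may thus assume that the rich balls have total radius at least $\s/4$. Lemma~\ref{lem:thin} gives a family $\QQ$ of rich balls with
\begin{equation}\label{eq:tops}
\s(\QQ)\ge\s/(8\k),\qquad\k(\tfrac18\QQ)\le C_3.
\end{equation}
For $Q\in\QQ$, cut the arc that witnesses richness into at most $r_Q/d_Q$ pieces of length at most $d_Q$. For one piece $\Lambda_Q\subset2\l Q$, the family
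$$
\VV_Q=\{B\in\FF_1:\ r_B<r_Q,\ 2\l B\cap\Lambda_Q\ne\emptyset\}
$$
has $\s(\VV_Q)\ge\tau\k d_Q$. Choose $z_Q\in\Lambda_Q$. We are then in the setting of Lemma~\ref{lem:flat}. Every $B\in\VV_Q$ has $r_B\le r_Q/K\le d_Q/2$, so it lies in $\frac12\Omega_Q$.

We claim that the balls of $\VV_Q$ whose centers are not $Q$-free have total radius at most $\tau\k d_Q/2$. Suppose that $B\in\VV_Q$ and $x_B\in H_{Q'}$, where $Q'\in\QQ$ is smaller than $Q$. By cleaning and separation, either $B=Q'$ or $r_B\le r_{Q'}/K$. In both cases $\Lambda_Q$ comes within $(4\l+\theta)r_{Q'}\le r_{Q'}/8$ of $x_{Q'}$. By \eqref{eq:tops}, the balls $Q'$ that arise in this way have total radius at most $8C_3d_Q$.

For a fixed $Q'$, the balls $B\ne Q'$ in question meet $\Lambda_Q\cap2H_{Q'}$. By straightness, this set lies in a subarc of length at most $4\Theta\theta r_{Q'}\le r_{Q'}/\k_0$. So these balls have total radius at most $\k r_{Q'}/\k_0$. Altogether we get at most $8C_3d_Q(1+\k/\k_0)\le\tau\k d_Q/2$, as claimed. Remove these balls from $\VV_Q$.

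\smallskip
\emph{Step 5: coordinates near an arc.}
Fix $Q\in\QQ$. Arc length divided by $\Theta$ is a $1$-Lipschitz function on $\Lambda_Q$. Extend it to a $1$-Lipschitz function $\pi$ on $G$, and let $y=\dist(\cdot,\Lambda_Q)$. For $B\in\VV_Q$ and $x\in G$, passing through the points of $\Lambda_Q$ nearest to $x$ and to $x_B$ gives
$$
\rho(x,x_B)\le2\Theta\big(y(x)+|\pi(x)-\pi(x_B)|+2\l r_B\big).
$$
Let $\tilde\pi,\tilde y$ be given by Lemma~\ref{lem:flat}. Since $x_B$ is $Q$-free, they differ from $\pi,y$ at $x$ by at most $\rho(x,x_B)/(8\Theta)$. In particular they agree with $\pi,y$ at $x_B$, and
\begin{equation}\label{eq:local}
\rho(x,x_B)\le4\Theta\big(\tilde y(x)+|\tilde\pi(x)-\pi(x_B)|+2\l r_B\big).
\end{equation}

Translate the dyadic grid at random, and let $I_B$ be its interval of length $2\l r_B$ that contains $\pi(x_B)$. With probability $1/2$, this point is in the middle half of $I_B$. Fix a translation for which this holds for at least half of the total radius, and keep only those balls in $\VV_Q$. Now
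\begin{equation}\label{eq:mass}
\sum_{B\in\VV_Q}|I_B|\ge\l\tau\k d_Q/2\ge c\k r_Q.
\end{equation}

Put $\phi_B=\Psi_{I_B}(\tilde\pi,\tilde y)$. This function is $3$-Lipschitz and $Q$-flat, and $\phi_B(x_B)\ge|I_B|/4$. If $\phi_B(x)\ne0$, then \eqref{eq:local} gives $\rho(x,x_B)\le16\Theta|I_B|=r_B$. So $\phi_B$ vanishes outside $B$. By separation, this also shows that the intervals $I_B$ are distinct. The function $\phi_B/\phi_B(x_B)$ has Lipschitz constant at most $6/(\l r_B)\le K/r_B$, and therefore
\begin{equation}\label{eq:big}
\PP\big\{|\ip Z{\phi_B}|\ge b|I_B|/4\big\}\ge1/100.
\end{equation}

The intervals satisfy the hypothesis of Lemma~\ref{lem:stop}. Indeed, if $I_B\subset I_{B'}$, then $B$ meets $\Lambda_Q$ at a point whose $\pi$-value is within $|I_{B'}|$ of $I_{B'}$. Such points form a subarc of length at most $3\Theta|I_{B'}|\le r_{B'}$. So these balls $B$ have total radius at most $\k r_{B'}$.

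\smallskip
\emph{Step 6: the test function.}
For each realization of $Z$, apply Lemma~\ref{lem:stop} with the signs of $\ip Z{\phi_B}$, and compose the resulting sum with $(\tilde\pi,\tilde y)$. We obtain a $C\sqrt\k$-Lipschitz, $Q$-flat function $f_Q$ that vanishes outside $\frac12\Omega_Q$ and satisfies
$$
\ip Z{f_Q}\ge\frac b4\sum_{B\in\VV_Q}|I_B|\Big(\mathbf 1\big\{|\ip Z{\phi_B}|\ge b|I_B|/4\big\}-\frac1{200}\Big).
$$
By Lemma~\ref{lem:flat}, $\sum_Qf_Q$ is $C\sqrt\k$-Lipschitz. Sum over $Q$, take expectations, and use \eqref{eq:big}, \eqref{eq:mass} and \eqref{eq:tops}:
$$
C\sqrt\k\,\E\Wn Z\ge cb\k\,\s(\QQ)\ge cb\s/8.
$$
The constants here and in Step~2 do not depend on $c_4$. So the induction closes when $c_4$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tours}]
Splitting $\FF$ into $\log_2K$ parts, we may assume that it is $K$-sparse. We have $\k(\FF)\le2L$. Let $\k$ run through the powers of two, from the one in $[2L,4L)$ down to $1$.

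At the start of round $\k$, the remaining family has Carleson constant at most $\k$. As long as this constant exceeds $\k/2$, remove a subfamily $\FF_i$ that witnesses this. Its balls have radius at most $\ell_i$ and meet a curve of length at most $\ell_i$, and $\s(\FF_i)>\k\ell_i/2$. Proposition~\ref{prop:main}, applied to the union of the families removed in this round, gives
$$
b\sum_i\sqrt{\s(\FF_i)\ell_i}\le b\sqrt{2/\k}\,\sum_i\s(\FF_i)\le C\E\Wn Z.
$$
After the last round the Carleson constant is at most $1/2$, so no ball remains. There are at most $C\log L$ rounds.
\end{proof}

\section{A lower bound}\label{s:lower}

Fix $0<\e\le1$ and $n$ with $\a=\e n\ge16$. Let $\mathcal A$ be an $\e$-differentially private algorithm that maps $T^n$ to probability measures on $T$, and let
$$
\Delta=\sup_X\E W_1(\mathcal A(X),\mu_X),\qquad k_0=\lceil1/\e\rceil.
$$
Note that $1\le\e k_0\le2$.

Take two points at distance $1$. Let $X$ consist of $n$ copies of the first, and obtain $X'$ by moving $k_0$ of them to the second. The triangle inequality and privacy give $k_0/n=W_1(\mu_X,\mu_{X'})\le(1+e^2)\Delta$. Thus
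\begin{equation}\label{eq:twopoint}
1/\e\le k_0\le Cn\Delta.
\end{equation}

\subsection{Reduction to additive noise}

Let $S\subset T$ with $1\le|S|\le\a/2$. Fix $o\in S$ and write $e_x=\d_x-\d_o$.

\begin{lemma}[Additive noise]\label{lem:additive}
There is a random signed measure $Z$ on $S$, of total mass zero, such that $\E\Wn Z\le Cn\Delta$ and
\begin{equation}\label{eq:shift}
\PP\{Z-ke_x\in U\}\le e^{2\e k}\,\PP\{Z\in U\}
\end{equation}
for all $x\in S$, all integers $k\ge0$ and all Borel sets $U$.
\end{lemma}

\begin{proof}
Let $g_x$, $x\in S\setminus\{o\}$, be independent with $\PP\{g_x=i\}=(1-e^{-\e})e^{-\e i}$ for $i\ge0$. Their means are at most $1/\e$ and their variances at most $1/\e^2$.

List $g_x$ copies of each $x$ in a fixed order, continue with copies of $o$, keep the first $n$ entries, and permute them at random. Run $\mathcal A$ on this data set $X$. Push the output forward by a nearest point map $T\to S$, which at most doubles its distance to $\mu_X$, and call the result $\nu$. Put
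$$
Z=n(\nu-\d_o)-\sum_xg_xe_x.
$$
Then $\Wn Z\le nW_1(\nu,\mu_X)+(\sum g_x-n)_+$. The mean of $\sum g_x$ is at most $n/2$, and $(u-n/2)_+\le u^2/(2n)$ for all real $u$. So the last term has expectation at most $|S|/(2n\e^2)\le1/(4\e)$. With \eqref{eq:twopoint}, this proves the first assertion.

Increasing $g_x$ by $k$ lowers the probability of the vector $g$ by the factor $e^{\e k}$. It also replaces at most $k$ entries of the multiset $X$, so it changes the conditional law of $\nu$ by a factor of at most $e^{\e k}$. Hence the law of the pair $(g+k\mathbf 1_x,\nu)$ is at most $e^{2\e k}$ times the law of $(g,\nu)$. One and the same map sends these pairs to $Z-ke_x$ and $Z$. This gives \eqref{eq:shift}; the case $x=o$ is trivial.
\end{proof}

Suppose that $\psi(x)=1$ and $\psi(o)=0$ for some $x\in S$, and put $Y=\ip Z\psi$. By \eqref{eq:shift},
$$
\PP\{|Y|<k_0/2\}\le\PP\{|Y-k_0|\ge k_0/2\}\le e^4\,\PP\{|Y|\ge k_0/2\}.
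$$
Consequently,
\begin{equation}\label{eq:base}
\PP\{|\ip Z\psi|\ge k_0/2\}\ge1/100.
\end{equation}

If $S$ is $r$-separated, then $\Wn Z\ge\frac r2\sum_x|Z(\{x\})|$. Apply \eqref{eq:base} to the indicators of the points $x\ne o$, and use \eqref{eq:twopoint} when $|S|=1$. We obtain the packing bound
\begin{equation}\label{eq:packing}
r|S|\le C\a\Delta\quad\text{whenever $r\le1$, $S$ is $r$-separated and }|S|\le\a/2.
\end{equation}

\subsection{Capacities of balls}

For $x\in S$, let $P_x$ be the law of $Z-ke_x$. For a probability vector $p$ on $S$, put
$$
P_p=\sum_xp(x)P_x,\qquad I(p)=\sum_xp(x)\KL(P_x\|P_p).
$$
Let $\Capa_k(A)$ be the maximum of the mutual information $I(p)$ over all $p$ supported in $A\cap S$. It increases with $A$. For every probability measure $R$ we have the identity
\begin{equation}\label{eq:KL}
\sum_xp(x)\KL(P_x\|R)=I(p)+\KL(P_p\|R).
\end{equation}
Taking $R=P_o$ and using \eqref{eq:shift} gives
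\begin{equation}\label{eq:cap}
\Capa_k(S)\le2\e k.
\end{equation}

Let $D\ge2$ be a power of two. For $x\in S$ and $r=2^{-j}$, call the pair $(x,j)$ \emph{$k$-blind} if $Dr\le1$ and
$$
\Capa_k\big(B(x,2Dr)\big)\le\Capa_k\big(B(x,r/D)\big)+\tfrac18.
$$

\begin{lemma}[Blind scales]\label{lem:blind}
Let $k\ge k_0$ be an integer.
\begin{enumerate}[(i)]
\item For each $x\in S$, the pair $(x,j)$ is $k$-blind for all but at most $C\e k\log D$ integers $j\ge0$.
\item Let $r=2^{-j}$. If $(x,j)$ and $(x',j)$ are $k$-blind and $10r<\rho(x,x')\le Dr$, then the ball $B(x,r)$ of $G(S)$ is $(k/4,D/2)$-noisy.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The differences of capacities in the definition are nonnegative. Their sum over $j$ splits into $\log_2(2D^2)$ telescoping sums, each at most $2\e k$ by \eqref{eq:cap}. So at most $16\e k\log_2(2D^2)$ of them exceed $1/8$. The condition $Dr\le1$ excludes $\log_2D$ further values.

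(ii) Let $p$ and $q$ attain the capacities of $B(x,r/D)$ and $B(x',r/D)$. Both balls lie in $B(x,2Dr)\cap B(x',2Dr)$, so
$$
I\big(\tfrac{p+q}2\big)\le\min\big(I(p),I(q)\big)+\tfrac18.
$$
On the other hand, \eqref{eq:KL} with $R=(P_p+P_q)/2$ and Pinsker's inequality give
$$
I\big(\tfrac{p+q}2\big)=\frac{I(p)+I(q)}2+\frac{\KL(P_p\|R)+\KL(P_q\|R)}2\ge\frac{I(p)+I(q)}2+\frac{\|P_p-P_q\|_{\rm TV}^2}2.
$$
Hence $\|P_p-P_q\|_{\rm TV}\le1/2$.

Let $\psi$ be $(D/2r)$-Lipschitz, equal to $1$ at $x$, and zero outside $B(x,r)$. Then $\psi\ge1/2$ on the support of $p$, and $\psi=0$ on the support of $q$. Put $Y=\ip Z\psi$. Under $P_u$, the statistic $z\mapsto\ip z\psi-k\psi(o)$ has the law of $Y-k\psi(u)$. The event that it is at most $-k/4$ has probability at least $\PP\{|Y|<k/4\}$ under $P_p$, and at most $\PP\{|Y|\ge k/4\}$ under $P_q$. Therefore $\PP\{|Y|\ge k/4\}\ge1/4$.
\end{proof}

\subsection{From an algorithm to a plan}

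\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We must show that $\Gamma(T,\a)\le C\Delta(\log\log\a)^4$.

\smallskip
\emph{Step 1: the resolution.}
Let $J\le\log_2\a$ be the largest integer such that every $2^{-J}$-separated subset of $T$ has at most $\a/2$ points. Then
\begin{equation}\label{eq:resolution}
2^{-J}\le C\Delta.
\end{equation}
Indeed, if $J+1>\log_2\a$, this follows from \eqref{eq:twopoint}. Otherwise there is a $2^{-J-1}$-separated set of $\lfloor\a/2\rfloor$ points, and it follows from \eqref{eq:packing}. A single ball of radius $1$ shows that $\Gamma(T,\a)\le2$, so we may assume that $J\ge4$.

Let $S$ be a maximal $2^{-J}$-separated set, and take $Z$ from Lemma~\ref{lem:additive}. Put $L=J+1$, and let $D$ be the power of two in $[8KL^2,16KL^2)$. We use the \emph{levels} $k=2^sk_0$ with $0\le s\le\lceil\log_2L\rceil$. At the lowest level $k_0$, we declare every pair to be blind.

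\smallskip
\emph{Step 2: tours for one level.}
Fix a level $k$. For $4\le j\le J$ and $r=2^{-j}$, choose a maximal $10r$-separated subset $S_j$ of $\{x\in S:(x,j)\text{ is $k$-blind}\}$. The balls $B(x,2^{-j})$ with $x\in S_j$ form a separated family in $G(S)$. We set aside a few exceptional balls.

If $k=k_0$, call a ball exceptional if it contains $o$. These have total radius at most $2$. By \eqref{eq:base}, the other balls are $(k/4,4KL)$-noisy.

If $k>k_0$, call $B(x,r)$ exceptional if no other point of $S_j$ lies within $Dr$ of $x$. By Lemma~\ref{lem:blind}, the other balls are $(k/4,4KL)$-noisy. The exceptional centers of radius $r$ form a $Dr$-separated subset of $S$, and $Dr\le1$. So \eqref{eq:packing} bounds the total exceptional radius by $CL\a\Delta/D$.

In both cases, $k$ times the total exceptional radius is at most $Cn\Delta$. Here we use \eqref{eq:twopoint} in the first case and $k\le4L/\e$ in the second. Make each exceptional ball a family by itself, and apply Theorem~\ref{thm:tours} to the others. We get families $\FF_i$, with curves and numbers $\ell_i$ as in that theorem, such that
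\begin{equation}\label{eq:level}
k\sum_i\sqrt{\s(\FF_i)\ell_i}\le Cn\Delta\log L.
\end{equation}

\emph{Step 3: back to $T$.}
Let $\FF_i'$ consist of the balls of $T$ with the same centers as those of $\FF_i$ and $16$ times the radii. We claim that $\ell(\FF_i')\le C\ell_i$.

In each $B\in\FF_i$, choose a point of the curve and move it to the nearer endpoint of its edge. Since $x_B$ is a vertex, the new point is within $2r_B$ of $x_B$. If the curve passes through a vertex, then the vertices it visits, together with the edges it covers at least half of, form a connected subgraph. This subgraph contains the new points and has length at most $2\ell_i$. If the curve lies inside one edge, there are at most two new points, at distance at most $3\ell_i$. In either case they have a tour of length at most $6\ell_i$, which proves the claim.

\smallskip
\emph{Step 4: the budget.}
Give the weight $k$ to the families $\FF_i'$ of level $k$, and combine all levels. Let $x\in T$, and choose $\bar x\in S$ within $2^{-J}$ of $x$. For $4\le j\le J$, let $k(j)$ be the highest level at which $(\bar x,j)$ is blind. Then $x$ is within $11\cdot2^{-j}$ of a center chosen for that level and scale. So $b(x,j-4)\ge k(j)$.

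If $k(j)=k$ is not the top level, then $(\bar x,j)$ is not $2k$-blind. By Lemma~\ref{lem:blind}, this happens for at most $C\e k\log D$ values of $j$. The top level is at least $Lk_0$. Therefore
\begin{equation}\label{eq:sum}
\sum_{j=4}^J\frac1{k(j)}\le C\e\log D\log L+\frac1{k_0}\le C\e\log^2L.
\end{equation}
Multiplying all weights by the right side of \eqref{eq:sum} produces a plan of depth $J-4$. Summing \eqref{eq:level} over the levels, we find that its cost is at most $C\e n\Delta\log^4L$. With \eqref{eq:resolution} and $L\le1+\log_2\a$, this completes the proof.
\end{proof}

\subsection{Concentrated privacy}

An algorithm is \emph{$\frac12\e^2$-zero-concentrated differentially private} if, for every $q>1$, the R\'enyi divergence of order $q$ between its outputs on neighboring inputs is at most $q\e^2/2$. We use two facts from \cite{BS}. First, adding independent Gaussian noise of standard deviation at least $s/\e$ to the coordinates of a vector of $\ell^2$-sensitivity $s$ has this property. Second, under this property, the outputs on inputs that differ in $k$ records have Kullback--Leibler divergence at most $k^2\e^2/2$.

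Define $\Gamma_2(T,\a)$ as in Definition~\ref{def:plan}, but with \eqref{eq:budget} replaced by $\sum_jb(x,j)^{-2}\le1$.

\begin{theorem}[Concentrated privacy]\label{thm:zcdp}
Let $0<\e\le1$ and $\a=\e n\ge16$. The optimal accuracy of $\frac12\e^2$-zero-concentrated differentially private synthetic data lies between $c\,\Gamma_2(T,\a)/(\log\log\a)^3$ and $C\,\Gamma_2(T,\a)$.
\end{theorem}

\begin{proof}
For the upper bound, take standard normal $\xi_v$ in the proof of Theorem~\ref{thm:upper}. The vector $(\mu_X(T_v)/b_v)$ now has $\ell^2$-sensitivity at most $\sqrt2/n$, and it receives noise of standard deviation $2/\a$. The accuracy analysis is unchanged.

In the lower bound, privacy entered only through \eqref{eq:twopoint}, \eqref{eq:base} and \eqref{eq:cap}. The chain rule, applied to the two pairs in the proof of Lemma~\ref{lem:additive}, gives $\KL(P_x\|P_o)\le\e k+\e^2k^2/2$. For $k=k_0$ this is at most $4$.

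An event of probability at least $0.99$ under one law and at most $0.01$ under another forces divergence at least $0.98\log99>4$. Applied to the event $\{|\ip z\psi|\ge k_0/2\}$, this proves \eqref{eq:base}. Applied to the event that the output is within $k_0/(2n)$ of $\mu_X$, together with Markov's inequality, it proves \eqref{eq:twopoint}.

In place of \eqref{eq:cap} we have $\Capa_k(S)\le2\e^2k^2$ for $k\ge k_0$. So each point has at most $C\e^2k^2\log D$ scales that are not $k$-blind, and \eqref{eq:sum} becomes $\sum_jk(j)^{-2}\le C\e^2\log^2L$. It now suffices to multiply the weights by $C\e\log L$.
\end{proof}

\section{Examples and asymptotics}\label{s:examples}

\subsection{Two simple plans}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Choose $J$ with $2\d\le2^{-J}<4\d$, and put $J_1=\min(J,\lceil\log_2|\NN|\rceil)$. Let $\FF$ be the union of smallest covers of $T$ by balls of radius $2^{-j}$, for $0\le j\le J_1$. Give it the weight $2(J_1+1)$. Each of its balls meets $\NN$, so
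$$
\ell(\FF)\le1+\TSP(\NN),\qquad\s(\FF)\le2\int_\d^1N(T,r)\,dr.
$$
For $J_1<j\le J$ and $x\in\NN$, add $B(x,2^{-j})$ as a family by itself, with weight $4(j-J_1)^2$. If such balls are present, their total cost is at most $C|\NN|2^{-J_1}\le C$. Condition \eqref{eq:budget} holds, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{remark}[No tours]\label{rem:single}
Put $s_j=2^{-j}N(T,2^{-j})$. Let each ball of a smallest cover of radius $2^{-j}$ be a family by itself, with weight $s_j^{-1/2}\sum_{i\le J}s_i^{1/2}$. This gives $\gamma_J(T)\le(\sum_{j\le J}\sqrt{s_j})^2$. On $[0,1]^d$ with the $\ell^\infty$ metric and $d\ge2$, we recover the optimal rate $\a^{-1/d}$ of \cite{HVZ}.
\end{remark}

\subsection{Spaces of dimension one}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
It suffices to show that $\gamma_J(T)\asymp J^\beta$ for $J\ge1$. Indeed, the choice $J=\lceil\log_2\a\rceil$ then gives the upper bound on $\Gamma$. For the lower bound, either $J\ge\frac12\log_2\a$ or $2^{-J}\ge\a^{-1/2}$.

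\smallskip
\emph{The case $\beta=1$.}
Let $T=\{0\}\cup\{u_i/i:i\ge1\}\subset\ell^\infty$, where the $u_i$ are the standard unit vectors. Then $N(T,r)\asymp1/r$. Let $j_i$ be the least $j$ with $2^{-j}<1/i$. Take the single-ball families $B(0,2^{-j})$ with weights $4(j+1)^2$, and $B(u_i/i,2^{-j})$ for $j_i\le j\le J$ with weights $4(j-j_i+1)^2$. They form a plan of cost at most $CJ$.

Conversely, for each $i<2^J$, a plan must contain a ball of radius $2^{-j_i}\ge1/(2i)$ and weight at least $1$ that covers $u_i/i$. This ball contains no other point, since all other points are at distance at least $1/i$. A family containing these balls for $i\in A$ has both $\s$ and $\ell$ at least $\sum_{i\in A}1/(2i)$. So the cost is at least $cJ$.

\smallskip
\emph{The case $3/2<\beta\le2$.}
Choose $a\ge0$ with $\beta=\frac32+\frac1{2+2a}$. Put $m_i=\lceil i^a\rceil$ and $M_i=m_1+\dots+m_i$, with $M_0=0$. Define
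$$
T=\prod_{i\ge1}\{0,\dots,2^{m_i}-1\},\qquad\rho(x,y)=\sum_i2^{-M_i}|x_i-y_i|.
$$
This space is compact and has diameter $1$. Let $\omega$ be the uniform product measure. If $2^{-M_i}\le r<2^{-M_{i-1}}$, then all points of $B(x,r)$ share the first $i-1$ coordinates of $x$. Counting the possible values of the next coordinate gives $r/2\le\omega(B(x,r))\le3r$. In particular, $N(T,r)\asymp1/r$.

Let $k$ be the least index with $M_k\ge J$, so that $k\asymp J^{1/(1+a)}$ and $m_k\asymp J/k$. The sequences that vanish after position $k$ form a $2^{-J}$-net. It has a spanning tree of length at most $k$, made of one path of length at most $2^{-M_{i-1}}$ for each $i\le k$ and each prefix of length $i-1$. Put smallest covers of all radii into one family of weight $J+1$. This gives $\gamma_J\le CJ^{3/2}k^{1/2}\asymp J^\beta$.

For the lower bound, let $u(\FF)$ be the sum over $1\le j\le J$ of the $\omega$-measure of the union of the balls of $\FF$ with radius $2^{-j}$. Clearly $u(\FF)\le3\s(\FF)$. We claim that also $u(\FF)\le Cm_k\ell(\FF)$.

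Take a shortest tour meeting all balls of $\FF$, and let $t_i$ be the contribution of coordinate $i$ to its length. For $M_{i-1}<j\le M_i$, cut the tour whenever one of the first $i-1$ coordinates changes, or the length accumulated in coordinate $i$ since the last cut exceeds $2^{-j}$. This leaves at most
$$
1+2^jt_i+\sum_{h<i}2^{M_h}t_h
$$
pieces, each of diameter at most $2^{1-j}$. The balls of radius $2^{-j}$ that meet one piece cover measure at most $C2^{-j}$. Summing over the radii that occur in $\FF$, we get $u(\FF)\le C(\max r_B+\sum_{i\le k}(m_i+1)t_i)$. This proves the claim.

For any plan, \eqref{eq:budget} and the Cauchy--Schwarz inequality give $\sum_{j=1}^Jb(x,j)\ge J^2$ for every $x$. Integrating with respect to $\omega$,
$$
J^2\le\sum_ib_i\,u(\FF_i)\le C\sqrt{m_k}\,\sum_ib_i\sqrt{\s(\FF_i)\ell(\FF_i)}.
$$
Hence $\gamma_J\ge cJ^2/\sqrt{m_k}\asymp J^\beta$.

\smallskip
\emph{The case $\beta=3/2$.}
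Take $T=[0,1]$ with Lebesgue measure. Every family has $\ell(\FF)\le3$, so a single family gives $\gamma_J\le CJ^{3/2}$. The balls of any family $\FF$ lie in an interval of length $C\ell(\FF)$, so $u(\FF)\le CJ\ell(\FF)$. The preceding argument gives $\gamma_J\ge cJ^{3/2}$.
\end{proof}

\end{document}
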